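# On the savings attainable by stochastic approximation Monte Carlo in Monte Carlo integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The samples that stochastic approximation Monte Carlo (SAMC) draws while learning its weights can be reused through a dynamically weighted estimator. We show that the savings can be exponential. On a family of finite distributions with parameter $L$, a suitably tuned run reaches any fixed accuracy in $O(L^3)$ iterations, whereas the same sampler with any frozen weights needs order $e^L$. This holds when the log-weights are measured from a reference subregion. With the constant-sum normalization, there are targets in the family and gain sequences for which the estimator integrates against the square root of the target, even in exponentially long runs. We also bound the savings on every landscape, for warm starts and for estimators that use only the trajectory and tolerate a factor-two perturbation of the target. With a fixed number of subregions, a uniform desired distribution and gain $t_0/t$, such an estimator divides the exponent of a bottleneck by at most $1+t_0$. This factor is attained.

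## 1. Introduction

When an energy landscape has deep and well separated minima, the Metropolis–Hastings (MH) algorithm can take exponentially long to move between them. Multicanonical sampling (Berg and Neuhaus, 1991), the Wang–Landau algorithm (Wang and Landau, 2001) and SAMC (Liang et al., 2007) address this difficulty by reweighting. Write the target as $f\propto\psi$, split the sample space into subregions $E_1,\dots,E_m$, and put $J(x)=i$ for $x\in E_i$. At iteration $t$, SAMC makes one MH move for

$$f_\theta(x)\propto\psi(x)e^{-\theta_{J(x)}}\tag{1}$$

with $\theta=\theta_t$. It then raises the log-weight of the occupied subregion in proportion to a gain factor, usually

$$\gamma_t=t_0/\max(t_0,t),\qquad t_0>1.\tag{2}$$

To estimate an integral $E_fh$, Liang et al. (2007) used two stages: learn $\theta$, then freeze it and reweight a fresh run. Liang (2009) proposed keeping the first-stage samples and using

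$$\widehat Eh=\frac{\sum_{t=n_0+1}^n w_th(x_t)}{\sum_{t=n_0+1}^n w_t},\qquad w_t=e^{\theta_{tJ(x_t)}},\tag{3}$$

where $n_0$ is a burn-in. He studied its consistency and found, on a ten-state distribution, a roughly fourfold improvement over MH. Two questions remain. How large can the improvement be? And can adaptation achieve something that no choice of final weights achieves?

The convergence theorems of Atchadé and Liu (2010) and Fort et al. (2015) keep the landscape fixed and do not address these questions. The closest result is that of Fort et al. (2014). On a three-state chain, they showed that gain $t_0/t$ shortens an exit time of order $\tau$ to order $\tau^{1/(1+t_0)}$. There, freezing the limiting weights would be faster still. Predescu et al. (2021) found that adaptation can lower the asymptotic variance of free energy estimates. For other adaptive samplers, Schmidler and Woodard (2010) obtained lower bounds from conductance and hitting times. Jourdain et al. (2021) showed that hidden slow variables bias metadynamics at constant gain.

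In this paper, we prove three results.

(i) On an explicit family of targets, (3) needs polynomially many iterations when $\theta_{tm}$ is normalized to zero and the gain and burn-in are suitably chosen. The two-stage procedure needs exponentially many, whatever weights it freezes (Proposition 3.1 and Theorem 3.1). The separation survives multiplying the target by any function with values in $[1/2,2]$.

(ii) The normalization matters. For continuously varying mode heights and a specified range of gains and run lengths, the constant-sum normalization used in Liang's experiment makes the same runs estimate integrals against $\sqrt f$ (Theorem 3.2).

(iii) On every landscape, from a warm start, the cumulative gain limits the savings over MH of any estimator that uses only the trajectory and is accurate under such perturbations (Theorem 2.1). For fixed $m$ and a uniform desired distribution, the exponent $1/(1+t_0)$ of the three-state chain is therefore a general lower bound. It is attained for integration (Proposition 3.2).

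We are not aware of a published exponential separation between SAMC and all its frozen versions, or of a published bound of type (iii).

## 2. A limit on the savings of SAMC

### 2.1. The algorithm and its estimators

Fix a proposal $q$, positive gains $\gamma_t$, and a desired sampling distribution $\pi=(\pi_1,\dots,\pi_m)$. Let $P_\theta$ be the MH kernel for (1), let $P=P_0$, and let $\mathbf e_i$ be the $i$th unit vector. From $\theta_0=0$, SAMC iterates

$$x_{t+1}\sim P_{\theta_t}(x_t,\cdot),\qquad \theta_{t+1}=\theta_t+\gamma_{t+1}(\mathbf e_{J(x_{t+1})}-\pi).\tag{4}$$

No truncation is applied. We write $\mathcal F_t$ for the history up to time $t$, and

$$\Gamma_t=\gamma_1+\dots+\gamma_t,\qquad \lambda=1+\max_i\pi_i-\min_i\pi_i.$$

The update (4) conserves $\sum_i\theta_{ti}$. We denote the resulting estimator (3) by $\widehat E^{S}h$. One may instead measure the log-weights from the reference subregion $E_m$, as in Liang (2010). Then $w_t=\exp(\theta_{tJ(x_t)}-\theta_{tm})$, and we denote (3) by $\widehat E^{R}h$. Both use the same samples, and their weights are asymptotically proportional whenever $\theta_t$ converges.

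A lower bound must exclude estimators that are right by accident. Put

$$\mathcal N(\psi)=\{\psi':\psi/2\le\psi'\le2\psi\}.$$

Call $T=T(x_0,\dots,x_n)$ *$\varepsilon$-accurate near $\psi$* if, for every $\psi'\in\mathcal N(\psi)$, the run with target $f'\propto\psi'$ satisfies $P(|T-E_{f'}h|>\varepsilon)\le1/4$. The partition, proposal, gains, $\pi$ and law of $x_0$ are the same for all $\psi'$.

Since $\theta_t$ is a function of the trajectory, this definition covers (3) with any normalization and burn-in, and also reweighting by the final $\theta_n$. It does not cover estimators that read the numerical values of $\psi'$.

### 2.2. Comparison with the MH algorithm

Comparing each $P_\theta$ with $P$ is not enough, because feedback through $\theta_t$ can drive the sampler far from every $f_\theta$. We therefore follow the joint law of $(x_t,\theta_t)$. The calculation extends the one in Theorem 2.2 of Liang (2009) to random $\theta_t$, and is related to the work identity of Jarzynski (1997).

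**Lemma 2.1.** *Suppose that the law of $x_0$ is at most $Mf$. Run (4) with $\theta_0$ uniform on $[0,\varepsilon]^m$ and independent of $x_0$, where $0<\varepsilon\le1$. For $t\le n$ and any $F\ge0$ with $F(x,x)=0$,*

$$EF(x_t,x_{t+1})\le B_n\iint f(dx)P(x,dy)F(x,y),\qquad B_n=e^2M(1+\Gamma_n/\varepsilon)^me^{\lambda\Gamma_n}.\tag{5}$$

**Proof.** Put $\ell(x,\theta)=\theta_{J(x)}+\pi\cdot\theta$ and $\mu(dx,d\theta)=e^{-\ell(x,\theta)}f(dx)\,d\theta$. The MH move preserves $\mu$. For fixed $x$, the weight update translates $\theta$ and increases $\ell$ by

$$\gamma_{t+1}\{(1-\pi_{J(x)})+(\pi_{J(x)}-|\pi|^2)\}=\kappa\gamma_{t+1},\qquad\kappa=1-|\pi|^2.$$

It therefore maps $\mu$ to $e^{\kappa\gamma_{t+1}}\mu$. The initial law is at most $e^2M\varepsilon^{-m}\mu$, so the law of $(x_t,\theta_t)$ is at most $e^2M\varepsilon^{-m}e^{\kappa\Gamma_t}\mu$.

For $y\ne x$, the MH rule gives

$$e^{-\theta_{J(x)}}P_\theta(x,dy)\le e^{-\min_i\theta_i}P(x,dy).$$

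Every possible value of $\theta_t$ has the form $\theta_0+\Gamma_t(u-\pi)$, with $u$ a probability vector. The set of such vectors has volume at most $(\varepsilon+\Gamma_t)^m$. On this set, $\min_i\theta_i\ge-\Gamma_t\max_i\pi_i$ and $\pi\cdot\theta\ge\Gamma_t(\min_i\pi_i-|\pi|^2)$. Hence

$$\kappa\Gamma_t-\pi\cdot\theta-\min_i\theta_i\le\lambda\Gamma_t.$$

Integrating over $\theta$ proves (5). □

The random start is only a device. Shifting $\theta_0$ is equivalent to perturbing the target (compare Proposition 1.4 of Jourdain et al., 2021). Together with Le Cam's two-point argument, this gives a bound for the usual start $\theta_0=0$.

**Theorem 2.1.** *Let $0\le h\le1$ and $0<\varepsilon\le1$, and let the law of $x_0$ be at most $Mf$. Suppose that some estimator based on $n$ iterations of SAMC is $\varepsilon$-accurate near $\psi$.*

*(a) If $h=I_A$ and $f(A)f(A^c)\ge6\varepsilon$, then*

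$$Q(A):=\int_Af(dx)P(x,A^c)\ge\frac1{4nB_n}.$$

*(b) For general $h$ and any $N>2n^2B_n$, the average of $h$ over $N$ steps of the stationary MH chain has mean squared error at most $18\varepsilon$.*

**Proof.** Let $0\le g\le1$ satisfy $\operatorname{Cov}_f(g,h)\ge6\varepsilon$, which forces $\varepsilon\le1/24$. We claim that the run of Lemma 2.1 satisfies

$$\sum_{t<n}E|g(x_{t+1})-g(x_t)|\ge1/2.\tag{6}$$

Fix $\eta\in[0,\varepsilon]^m$. Both $\psi_1=\psi e^{-\eta_J}$ and $\psi_2=(1+g)\psi_1$ belong to $\mathcal N(\psi)$. At $\eta=0$, the two expectations of $h$ differ by $\operatorname{Cov}_f(g,h)/(1+E_fg)\ge3\varepsilon$. Along the segment $s\eta$, $0\le s\le1$, the derivative of either expectation is a covariance of $h$ and $-\eta_J$, of modulus at most $\varepsilon/4$. The expectations under $\psi_1$ and $\psi_2$ thus differ by more than $2\varepsilon$. By accuracy, the two trajectory laws are at total variation distance at least $1/2$.

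Couple the two runs by using the same proposals and uniform variables. While they agree, their MH ratios for $x\to y$ differ by the factor $z=(1+g(y))/(1+g(x))$, and

$$|\min(1,rz)-\min(1,r)|\le\min(1,r)|z-1|\le\min(1,r)|g(y)-g(x)|.$$

They therefore separate with probability at most $\sum_{t<n}E_{\psi_1}|g(x_{t+1})-g(x_t)|$. The trajectory for $\psi_1$ from $\theta_0=0$ has the same law as the trajectory for $\psi$ from $\theta_0=\eta$. Averaging over $\eta$ gives (6).

For (a), take $g=h$. Then (5) and (6) give $1/2\le2nB_nQ(A)$.

For (b), take $g=\{I+N(I-P)\}^{-1}h$. This is a convex combination of the functions $P^kh$, so $0\le g\le1$. Moreover,

$$\rho:=\operatorname{Cov}_f(g,h)=\operatorname{Var}_fg+\frac N2\iint f(dx)P(x,dy)(g(y)-g(x))^2\le\frac14.$$

If $\rho\ge6\varepsilon$, then (5), (6) and the Cauchy–Schwarz inequality give $1/2\le n\{B_n/(2N)\}^{1/2}$, contrary to the choice of $N$. Hence $\rho<6\varepsilon$. For $-1\le z\le1$,

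$$\frac1{N^2}\sum_{s,t=1}^Nz^{|s-t|}\le\min\Big\{1,\frac2{N(1-z)}\Big\}\le\frac3{1+N(1-z)}.$$

Integrating against the spectral measure of $h-E_fh$ bounds the mean squared error by $3\rho$. □

For the gain (2), with $t_0,m,M$ and $\varepsilon$ fixed, $B_n=O(n^{\lambda t_0}\log^mn)$. The savings over MH, in the sense of (b), are then at most polynomial. If $Q(A)=e^{-\Delta}$ in (a), then

$$\log n\ge\frac{\Delta}{1+\lambda t_0}-O(\log\Delta),\tag{7}$$

where $\lambda=1$ for uniform $\pi$.

## 3. An example with exponential savings

### 3.1. The distribution

Let $L$ be larger than a suitable absolute constant, with $e^L$ an integer, and let $K$ be a positive multiple of 8. Each site $v$ of the cycle $\mathbb Z_K$ carries five cells $(v,j)$, described in Table 1. We call $j$ the level, and the cells at level 4 the wells.

**Table 1.** The cells at site $v$ and the unnormalized mass function $\psi_0$.

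| Level $j$ | Number of states | $\psi_0$ per state | Adjacent cells | Subregion |
|---|---|---|---|---|
| 0 | 1 | 1 | $(v\pm1,0),(v,1),(v,3),(v,4)$ | $E_2$ |
| 1 | $e^L$ | 1 | $(v,0),(v,2)$ | $E_2$ |
| 2 | 1 | $e^{2L}$ | $(v,1),(v,3)$ | $E_1$ |
| 3 | 1 | $e^{3L}$ | $(v,2),(v,0)$ | $E_1$ |
| 4 | 1 | $e^{4L}$ | $(v,0)$ | $E_1$ |

The proposal chooses an adjacent cell uniformly, and then a uniform state in that cell. The target is $\psi=a\psi_0$, where $a$ is any function with values in $[1/2,2]$. The wells carry all but $O(e^{-L})$ of the probability. The partition is by energy, and we take $\pi=(1/2,1/2)$. The starting state is arbitrary. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

Let $A_1$ and $A_2$ consist of the states with $0\le v<K/2$ and with $K/4\le v<3K/4$, respectively. Both have probability in $[1/5,4/5]$.

**Proposition 3.1.** *Let $\tilde\psi$ be a positive function whose values on levels 0 and 1 are all within a factor 4 of one another. Run $n$ MH steps for $\tilde\psi$. With probability at least $1-(4/5)^{K/8}-4ne^{-L}$, every weighted average of the samples makes an error of at least $1/5$ for $f(A_1)$ or $f(A_2)$.*

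**Proof.** The site can change only at level 0. Each step from $(v,0)$ leads, with probability $1/5$, to a uniform state of the cell $(v,1)$. Let $\tilde P$ be the transition matrix. By reversibility, the probability of being at $(v,0)$ another $t$ steps later is

$$e^{-L}\sum_{y\in(v,1)}\tilde P^t(y,(v,0))\le4e^{-L}\sum_{y\in(v,1)}\tilde P^t((v,0),y)\le4e^{-L}.$$

With the stated probability, the site therefore changes fewer than $K/8$ times. For at least one $i$, the samples then lie entirely inside or entirely outside $A_i$. □

The proposition applies to (1) for every $\theta$. It thus covers MH and the two-stage procedure, even when the latter is given the exact subregion masses. For $\psi=\psi_0$, it covers every positive trial distribution that is a function of the energy, since levels 0 and 1 have equal energy. Pooling $R$ runs from a common starting point multiplies the exceptional probability by at most $R$.

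### 3.2. Integration in polynomial time

Assume from now on that the gains are non-increasing and at most 1. Let $(v_t,j_t)$ be the cell of $x_t$, and put $\delta_t=\theta_{t1}-\theta_{t2}$. Then $\delta_t-\delta_{t-1}$ equals $\gamma_t$ if $x_t\in E_1$ and $-\gamma_t$ otherwise. The weights of $\widehat E^R$ are $e^{\delta_t}$ on $E_1$ and 1 on $E_2$. Those of $\widehat E^S$ are $e^{\delta_t/2}$ and $e^{-\delta_t/2}$.

SAMC also falls into level 1, but it does not remain there. The value of $\delta_t$ decreases until level 2 becomes accessible, and the sampler drops to level 3. Then $\delta_t$ increases until the sampler is lifted back to level 0. This is a stochastic pump (see Rahav et al., 2008), driven here by the weight update. The following lemma, proved in the Appendix, makes this precise.

**Lemma 3.1.** *There is a stopping time $\zeta$ with $P(\zeta\le n)\le Cne^{-L/100}$ for $n\ge1$ such that, before $\zeta$:*

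*(a) no move $1\to0$ or $3\to2$ between levels occurs;*

*(b) $-L/5\le\delta_t\le4L+4$, and $\delta_t\le3.7L$ at levels 2 and 3;*

*(c) the gains sum to at most $9L$ over any time interval without a visit to level 0.*

*The probability bound also holds conditionally on the history at any stopping time before $\zeta$ at which the chain enters level 0.*

Next we show that a well receives almost exactly the right expected weight, although $\delta_t$ is far from convergence. The principle is the rescaling of time used in hyperdynamics (Voter, 1997) and in metadynamics (Tiwary and Parrinello, 2013). Put $b_v=\psi(v,4)/\psi(v,0)$, so that $e^{-4L}b_v\in[1/4,4]$.

**Lemma 3.2.** *Let $s$ be a stopping time with $x_s=(v,0)$. Let $W$ be the sum of $e^{\delta_t}$ over the stay in the well that begins at time $s+1$, with $W=0$ if there is none. Then*

$$b_v\le E(W\mid\mathcal F_s)\le e^{\gamma_{s+1}}b_v,\qquad E(W^2\mid\mathcal F_s)\le Ce^{8L}\ \text{ on }\{s<\zeta\}.$$

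*If instead $x_s$ is a well and $s<\zeta$, the sum over the rest of that stay has conditional mean at most $Ce^{4L}$.*

**Proof.** Put $F_t=\max(5b_v,e^{\delta_t})$. The well is entered with probability $\frac15\min(1,5b_ve^{-\delta_s})=b_v/F_s$. At a time $t$ in the well, the exit probability is $\beta_t=e^{\delta_t}/F_t$.

Throughout the stay, $F_s\le F_t\le e^{\gamma_{s+1}}F_s$. Indeed, $\delta_t$ increases, and the chain leaves at once when $e^{\delta_t}\ge5b_v$. Consequently

$$F_sS\le W\le e^{\gamma_{s+1}}F_sS,$$

where $S$ is the sum of $\beta_t$ over the stay. From any time in the stay, the remaining part of $S$ has conditional mean 1, because exactly one exit occurs. Given entry, therefore, $ES=1$ and $ES^2\le2E\sum_t\beta_t\sum_{u\ge t}\beta_u=2$.

This gives the bounds on the mean, and $E(W^2\mid\mathcal F_s)\le2e^2b_vF_s$. Before $\zeta$ we have $F_s\le Ce^{4L}$. The last assertion follows in the same way. □

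Let $s_1<s_2<\cdots$ be the times after $n_0$ spent at level 0, and put $V_i=v_{s_i}$. These times are finite almost surely. The probabilities of leaving $E_1$ are positive and do not decrease while the chain remains there, and the probability of $1\to0$ is positive and independent of $\theta$.

Every excursion from level 0 returns to its starting site, and moves within $E_2$ do not involve $\theta$. Thus $(V_i)$ is a homogeneous Markov chain with respect to $(\mathcal F_{s_i})$. It is reversible for $a(\cdot,0)$, with edge conductances $\frac15\min\{a(v,0),a(v+1,0)\}\in[1/10,2/5]$.

For $|\phi|\le4$ with stationary mean $\bar\phi$, we have

$$\sum_{i\le k}(\phi(V_i)-\bar\phi)=M_k+O(K^2),\tag{8}$$

where $M_k$ is a martingale with increments $O(K)$. To see this, let $u$ solve the Poisson equation for $\phi-\bar\phi$. The product of the conductance and $u(v+1)-u(v)$ changes by $O(1)$ between successive edges, and cannot have one strict sign around the whole cycle. Hence $u$ has increments $O(K)$ and oscillation $O(K^2)$, which gives (8).

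We also use the following case of the inequality of Chow (1960). If $M_0=0$ and the increments of the martingale $M_k$ have second moments at most $\sigma^2$, then

$$P\Big(\sup_{k\ge k_0}|M_k|/k>\eta\Big)\le\frac{2\sigma^2}{\eta^2k_0}.\tag{9}$$

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following holds. Let $\psi\in\mathcal N(\psi_0)$, $0\le h\le1$ and $0<\varepsilon<1$. If $1\le n_0<n$ and $\gamma_{n_0}\le c\varepsilon$, then*

$$P\big(|\widehat E^Rh-E_fh|>\varepsilon\big)\le\frac C{\varepsilon^2}\Big(\frac{K^2L}{\Gamma_n-\Gamma_{n_0}}+ne^{-L/100}\Big).\tag{10}$$

**Proof.** We may assume that the right side is less than 1. Put $k_0=\lfloor(\Gamma_n-\Gamma_{n_0})/(20L)\rfloor$. By Lemma 3.1(c), on $\{\zeta>n\}$ the number $k^*$ of times $s_i\le n$ is at least $k_0$.

Let $W_i$ be the variable of Lemma 3.2 at $s_i$. Put $\bar h=h-E_fh$ and $\phi(v)=e^{-4L}b_v\bar h(v,4)$. Since $\sum_x\psi(x)\bar h(x)=0$,

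$$\bar\phi=\frac{\sum_va(v,4)\bar h(v,4)}{\sum_va(v,0)}=O(e^{-L}).$$

The variables $D_i=e^{-4L}\{W_i-E(W_i\mid\mathcal F_{s_i})\}I(s_i<\zeta)$ are martingale differences with bounded second moments. By Lemma 3.2 and (8), whenever $s_k<\zeta$,

$$\begin{aligned}e^{-4L}\sum_{i\le k}W_i\bar h(V_i,4)&=M_k'+O(K^2+k\gamma_{n_0}+ke^{-L}),\\ e^{-4L}\sum_{i\le k}W_i&\ge k/4+\sum_{i\le k}D_i,\end{aligned}\tag{11}$$

where $M'_k$ is a martingale whose increments have second moments $O(K^2)$. Let $\eta$ be a small absolute multiple of $\varepsilon$. By (9), both martingales are at most $\eta k$ in modulus for all $k\ge k_0$, except with probability $CK^2/(\eta^2k_0)$.

On $\{\zeta>n\}$, the numerator and denominator of $\widehat E^R\bar h$, multiplied by $e^{-4L}$, differ from the left sides of (11) at $k=k^*$ in three ways.

1. The last stay in a well may extend beyond $n$. By Chebyshev's inequality and a union bound, $e^{-4L}W_kI(s_k<\zeta)\le\eta k$ for all $k\ge k_0$, except with probability $C/(\eta^2k_0)$.
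2. A stay in a well may be in progress at time $n_0+1$. By Lemma 3.2 it contributes at most $\eta k_0$, except with probability $C/(\eta k_0)$.
3. Samples outside the wells contribute at most $ne^{-0.3L}$, by Lemma 3.1(b).

If the constant in (10) is large enough, our initial assumption makes $K^2/k_0$ and $ne^{-0.3L}$ smaller than $\eta$. Outside the exceptional events, the numerator is then $O((\eta+\gamma_{n_0})k^*)$ and the denominator is at least $k^*/8$. Their ratio has modulus at most $\varepsilon$ when $c$ and $\eta/\varepsilon$ are small. Adding the exceptional probabilities to $P(\zeta\le n)$ proves (10). □

To obtain the separation, fix $\varepsilon<1/5$ and take $K=8\lceil L/8\rceil$. Use the gain (2) with

$$t_0=\lceil CL^3/\varepsilon^2\rceil,\qquad n_0=\lceil Ct_0/\varepsilon\rceil,\qquad n=2n_0.$$

Then $\Gamma_n-\Gamma_{n_0}\ge t_0/2$. For large $L$, the estimator $\widehat E^Rh$ is thus $\varepsilon$-accurate near $\psi_0$ after $O(L^3/\varepsilon^3)$ iterations, for each $h$ with values in $[0,1]$. By Proposition 3.1, every frozen run of length $o(e^L)$ fails for $A_1$ or $A_2$ with probability tending to one. The samples that the two-stage procedure discards are therefore the useful ones. For a start in a well, Theorem 2.1(a) shows that $t_0$ must grow with $L$ if the run length is to be polynomial.

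### 3.3. The constant-sum normalization

A time-dependent additive constant is known to affect reweighting in metadynamics (Tiwary and Parrinello, 2015). Here its effect can be identified exactly.

**Theorem 3.2.** *Let $p$ and $H$ be fixed continuous functions on $\mathbb R/\mathbb Z$, with $1/2\le p\le2$ and $0\le H\le1$. Take $a(v,4)=p(v/K)$, $a=1$ elsewhere, and $h=H(v/K)$. Use the gain (2) and $n=2n_0$. Let $L,K\to\infty$ with*

$$t_0/(K^2L)\to\infty,\qquad n/t_0\to\infty,\qquad n\le e^{L/200}.$$

*Then, in probability,*

$$\widehat E^Rh\to\frac{\int pH}{\int p}=\lim E_fh,\qquad\text{whereas}\qquad\widehat E^Sh\to\frac{\int\sqrt p\,H}{\int\sqrt p}.$$

**Proof.** The first limit follows from Theorem 3.1. For the second, note that the five choices of cell at successive visits to level 0 are independent and uniform, and that proposals to levels 0 and 1 are always accepted there.

A *round* begins when the chain returns to level 0 from an excursion that started with a move $0\to1$. It ends at the next such move. Let $\sigma_1<\sigma_2<\cdots$ be the beginnings of the rounds after $n_0$, and let $U_i=v_{\sigma_i}$. After $\sigma_1$, wells are visited only during rounds. Define

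$$Y_i(H)=\gamma_{\sigma_i}^{1/2}e^{-2L}\sum e^{\delta_t/2}H(v_t/K),$$

where the sum is over the times $t<\min(\zeta,2n)$ of round $i$ spent in wells. We show that, uniformly on $\{\sigma_i\le n,\ \sigma_i<\zeta\}$,

$$\begin{aligned}E(Y_i(1)^2\mid\mathcal F_{\sigma_i})&\le C,\\ E(Y_i(H)\mid\mathcal F_{\sigma_i})&=c_0(\sqrt p\,H)(U_i/K)+o(1),\end{aligned}\tag{12}$$

for a constant $c_0>0$. Write $\gamma=\gamma_{\sigma_i}$, which tends to zero, and $Z_t=e^{\delta_t-4L}/\gamma$. The terms of $Y_i(1)$ are $\gamma\sqrt{Z_t}$, and $\gamma/4\le\gamma_t\le\gamma$ at the times concerned.

*Second moment.* Within one stay in a well, the terms with $Z_t\le1$ sum to at most $\gamma/(1-e^{-\gamma/8})\le C$. Each other term is at most $\gamma Z_t=e^{\delta_t-4L}$. The stay thus contributes at most $C+e^{-4L}W$. The round contains an $r$th visit to level 0 with probability $(4/5)^{r-1}$. Lemma 3.2 and Minkowski's inequality give the first part of (12).

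*Mean.* Generate the stays in wells from independent standard exponential variables $\xi_1,\xi_2,\dots$, ending the $r$th stay when its sum of $-\log(1-\beta_t)$ first exceeds $\xi_r$. Let $T$ be the number of visits to level 0 in the round, and $R$ the number of proposals to wells. Their joint law does not depend on $L$. It suffices for convergence in probability to work on events where $T,\xi_1,\dots,\xi_T$ are bounded by a constant.

With conditional probability $1-o(1)$ we have $\zeta>2n$. The gains of the round up to time $2n$ then sum to at most $10LT=o(t_0)$. Hence the round ends before $2n$, and $\gamma_t/\gamma\to1$ throughout it. Its sites are within distance $T$ of $U_i$, so $p$ and $H$ vary by $o(1)$.

The round starts with an arrival from level 3, so initially $Z_t\le ne^{-0.3L}=o(1)$. As long as $Z_t$ is bounded, every proposal to a well is accepted, and in a well

$$\beta_t=\frac{\gamma Z_t}{5p}=(1+o(1))\frac{Z_t-Z_{t-1}}{5p}=o(1).$$

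The $r$th stay therefore raises $Z_t$ by $5p\,\xi_r+o(1)$. A step at level 0 changes $Z_t$ by $o(1)$. So does an excursion to level 3, since $Z_t=o(1)$ at both ends by Lemma 3.1. By induction, $Z_t$ remains bounded during the round.

In a well, $\gamma\sqrt{Z_t}=(2+o(1))(\sqrt{Z_t}-\sqrt{Z_{t-1}})$. Summing gives

$$Y_i(H)=2\sqrt{5(\xi_1+\dots+\xi_R)}\;(\sqrt p\,H)(U_i/K)+o_P(1).$$

With the second moment bound, this proves (12) for $c_0=2E\sqrt{5(\xi_1+\dots+\xi_R)}$.

*Summation over rounds.* Choose integers $k_1$ with $k_1/K^2\to\infty$ and $k_1L/t_0\to0$. Let $I_r$ indicate a proposal to level 1 at time $s_r$. For bounded $\phi$, the partial sums of $\phi(V_r)(I_r-1/5)$ form a martingale with bounded increments. Apart from possibly $U_1$, the $U_i$ are exactly the $V_r$ with $I_r=1$. Apply (8) and (9) to $\phi(v)=(\sqrt p\,H)(v/K)$ and to $\phi=1$, and take the ratio. Since the stationary law of $(V_r)$ is uniform,

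$$\sup_{l>k_1}\Big|\frac1l\sum_{i\le l}(\sqrt p\,H)(U_i/K)-\int\sqrt p\,H\Big|\to0$$

in probability.

Let $k$ be the number of $\sigma_i\le n$. On $\{\zeta>n\}$ there are at least $ct_0/L$ times $s_r\le n$, and asymptotically a fifth of them have $I_r=1$. Thus $k/k_1\to\infty$ in probability. Put $S_l=\sum_{i\le l}\{Y_i(H)-c_0\int\sqrt p\,H\}$. Using (9) and (12) for $l>k_1$, and the bound $O_P(k_1)$ for $l\le k_1$, we obtain $\max_{l\le k}|S_l|=o_P(k)$.

The numbers $d_i=(\gamma_{n_0}/\gamma_{\sigma_i})^{1/2}$, $i\le k$, increase within $[1,\sqrt2]$. Summation by parts yields

$$\sum_{i\le k}d_iY_i(H)=c_0\Big(\int\sqrt p\,H\Big)\sum_{i\le k}d_i+o_P(k).\tag{13}$$

On $\{\zeta>2n\}$, the numerator of $\widehat E^Sh$, multiplied by $\gamma_{n_0}^{1/2}e^{-2L}$, differs from the left side by three terms. The part of round $k$ after time $n$ is $o_P(k)$, by the bound on $S_l$. The samples in wells before $\sigma_1$ contribute $O_P(1)$, by Lemma 3.2 and the second moment argument. The samples outside the wells contribute at most $ne^{-0.15L}=o(1)$. Dividing (13) by its version with $H=1$ completes the proof. □

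Wells whose masses are in the ratio $4:1$ are thus weighted in the ratio $2:1$. This happens although $\pi$ is uniform and the gain over the retained samples tends to zero.

### 3.4. Sharpness of the lower bound

**Proposition 3.2.** *Delete levels 1, 2 and 3 from Table 1. Take $K=8$ and $h=I_{A_1}$, and start in a well. Fix $\varepsilon\le1/24$ and the constant $t_0$ in (2). As $L\to\infty$, every estimator that is $\varepsilon$-accurate near $\psi_0$ requires*

$$n\ge c\,(e^{4L}/L^2)^{1/(1+t_0)}.$$

*With a constant burn-in, $\widehat E^Rh$ is $\varepsilon$-accurate near $\psi_0$ for $n=\lceil Ce^{4L/(1+t_0)}\rceil$. Here the constants depend on $\varepsilon$ and $t_0$.*

**Proof.** For $\psi_0$ we have $f(A_1)=1/2$ and $Q(A_1)\le e^{-4L}$, and we may take $M=16$. Theorem 2.1(a) gives the lower bound.

For the upper bound, Lemma 3.2 holds with 3 in place of 5 in its proof. The Appendix argument for $\delta_t\le4L+4$ now applies at all times, so $\zeta$ is not needed. By the proof of Theorem 3.1, it suffices to show, for large constants $n_0$ and $k_0$, that level 0 is visited at least $k_0$ times in $(n_0,n]$ with probability at least $7/8$.

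Before the $k_0$th visit, $\delta_t\ge\Gamma_t-2(n_0+k_0)$. At any such time $t\in[n/2,n)$, a well is therefore left with probability at least $c'n^{t_0}e^{-4L}\ge c'C^{1+t_0}/n$, where $c'$ does not depend on $C$. The expected number of these times spent in wells is at most $k_0n/(c'C^{1+t_0})$. Failure requires at least $n/2-k_0-1$ of them. Markov's inequality gives the result for large $C$. □

Thus the leading term of (7) cannot be improved for uniform $\pi$. We do not claim that the factor $n^2$ in Theorem 2.1(b), or the dependence of $B_n$ on $m$, is optimal.

## Appendix

**Proof of Lemma 3.1.** Up to a factor in $[1/20,20]$, the MH ratios for the moves $0\to1$, $1\to2$, $2\to3$, $0\to3$ and $0\to4$ are, respectively,

$$e^L,\qquad e^{L-\delta_t},\qquad e^L,\qquad e^{3L-\delta_t},\qquad e^{4L-\delta_t}.$$

The reverse moves have the reciprocal ratios. Call the following moves from time $t$ *rare*:

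- $1\to0$ and $3\to2$;
- $1\to2$ and $0\to3$ when $\delta_t>3.5L$;
- $3\to0$ and $4\to0$ when $\delta_t<1$.

Each step is rare with conditional probability at most $Ce^{-L/2}$.

A *stay* is a maximal time interval during which $j_t$ remains in one of the sets $\{0\}$, $\{1,2\}$, $\{3\}$, $\{4\}$. Call a time $t$ *ready* if $j_t\in\{0,2\}$, or if $j_t=1$ and $\delta_t\le0$, or if $j_t=3$ and $\delta_t\ge3.5L$. From a ready time, the stay ends within two steps with probability at least $1/5$, through $0\to1$, $2\to3$, $1\to2\to3$ or $3\to0$. A stay therefore contains more than $L/10$ ready times with conditional probability at most $(4/5)^{\lfloor L/20\rfloor}\le Ce^{-L/100}$.

Let $\zeta$ be the first time at which a rare move has been completed, or the current stay has accumulated more than $L/10$ ready times. A union bound over steps and stays gives the probability bound and its conditional version. Part (a) is immediate. Now consider times before $\zeta$.

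*Lower bound in (b).* A stay at level 0 begins with $\delta_t\ge0$ and lasts at most $L/10$ steps, so there $\delta_t\ge-L/10$. A stay in $\{1,2\}$ either follows one at level 0 or begins at time zero. During it, every decrease of $\delta_t$ to a negative value occurs at a ready time, so $\delta_t\ge-L/5$. At levels 3 and 4, $\delta_t$ increases.

*Upper bounds in (b).* Level 2 is entered from a value of $\delta$ at most $3.5L$, and is occupied for at most $L/10$ consecutive steps. Thus $\delta_t\le3.6L$ there. Level 3 is entered from a value at most $3.6L$, and at most $L/10$ times of the stay have $\delta_t\ge3.5L$. Thus $\delta_t\le3.7L$ there.

Suppose next that $j_t=4$ and $t\ge2$. If $j_{t-1}=4$, an exit was refused, so $\delta_{t-1}<4L+\log20$ and $\delta_t\le4L+4$. If $j_{t-1}=0$, then $\delta_t=\delta_{t-2}-\gamma_{t-1}+\gamma_t\le\delta_{t-2}$. Since $\delta_0,\delta_1\le1$, and $\delta_t$ decreases at levels 0 and 1, induction gives $\delta_t\le4L+4$.

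*Part (c).* By (a), an excursion from level 0 is a stay at level 4, a stay at level 3, or a stay in $\{1,2\}$ followed by one at level 3. By (b), the gains of a stay at level 4 sum to at most $4.2L+4$, and those of a stay at level 3 to at most $3.9L$. During a stay in $\{1,2\}$, the increases of $\delta_t$ total at most $L/10$, so the decreases total at most $4.3L+4$. In every case the sum is at most $8.3L+4\le9L$. The same bounds apply before the first visit to level 0. □
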